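\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\Cp}{\operatorname{Cap}_1}
\newcommand{\NN}{\mathcal N}
\newcommand{\TT}{\mathcal T}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{setting}[theorem]{Setting}
\newtheorem*{theorem*}{Theorem}
\numberwithin{equation}{section}

\title{On the simultaneous silence of neurons\\ in an SDE system modelling grid cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean field limit of the noisy grid cell network of Carrillo, Clini and Solem is a family of reflected diffusions indexed by the cortex. Its noise is smooth in space and has a finite correlation radius. We ask which activity levels can vanish at the same time, assuming elliptic noise, H\"older data and finite moments. Two given activity levels with independent noises never do, but exceptional pairs can. We prove that a compact set of pairs, of different orientations or out of correlation range, contains an exceptional pair with positive probability if and only if it has positive Riesz capacity of order one. In particular, the edges of the orthant of activities can be reached if and only if the cortex has dimension at least two. The proof also shows that planar Brownian motion has no one-sided cone points of angle $\pi/2$, in any direction.
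\end{abstract}

\section{Introduction}

The grid cells of the mammalian brain \cite{HFM} encode the position of the animal through a periodic firing pattern. They are usually modelled by attractor networks \cite{BF}. Carrillo, Holden and Solem \cite{CHS} added noise to these networks, together with a reflection that keeps the activity levels nonnegative. The mean field limit was justified in \cite{CCS}, and Clini \cite{Clini} described the fluctuations around it. For the limiting Fokker--Planck equation we refer to \cite{CRS} and to the survey \cite{CR}.

The network of \cite{CCS,Clini} consists of $N$ columns of $M$ neurons placed in the cortex $Q=[0,1]^d$. Each neuron has an activity level for every orientation $\beta=1,\dots,d_v$. As $M,N\to\infty$, a layer made of one neuron from each column is described by the McKean--Vlasov equations, for $x\in Q$,
\begin{equation}\label{mv}
\bar u^\beta(x,t)=u^\beta(x,0)+\int_0^t b^\beta(x,r,\bar u(x,r),f(r))\,dr+\int_0^t\sigma^\beta(x,r,\bar u(x,r),f(r))\,dW^{\epsilon,\beta}(x,r)+\ell^\beta(x,t).
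\end{equation}
Here $f(r)=\operatorname{Law}(\bar u(y,r))(du)\,dy$. The continuous nondecreasing process $\ell^\beta(x,\cdot)$ starts from zero, keeps $\bar u^\beta(x,\cdot)$ nonnegative, and grows only when the latter vanishes. The fields $W^{\epsilon,\beta}$ are independent space-time white noises, integrated in time and mollified in space at scale $\epsilon$.

We call $a=(x,\beta)$ a \emph{unit}, and say that it is \emph{silent} at time $t$ if $\bar u^\beta(x,t)=0$. It is stressed in \cite{Clini} that the law of one neuron does not depend on $\epsilon$, whereas joint laws do. The present work studies a question that only the joint law can answer: \emph{which units can be silent at the same time?}

We say that $(x,\beta)$ and $(y,\gamma)$ are \emph{separated} if $\beta\ne\gamma$ or $|x-y|>2\epsilon$. Separated units have independent noises. A given separated pair therefore resembles a normally reflected Brownian motion in a quadrant, for which the corner is polar, although only just. Thus the model contains an open set of pairs that are all exactly critical, and some of them might reach the corner. Recall that $\Cp(E)>0$ means that $E$ carries a probability measure $\mu$ with $\iint|z-z'|^{-1}\mu(dz)\mu(dz')<\infty$.

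\begin{theorem*}[Theorem \ref{main} below]
Fix $\epsilon,T>0$ and assume the regularity, ellipticity and moment hypotheses (H1)--(H3) of Section \ref{hyp}. The following hold on the time interval $(0,T]$.
\begin{itemize}
\item[(i)] A compact set $E$ of separated pairs contains, with positive probability, a pair that is simultaneously silent at some time if and only if $\Cp(E)>0$.
\item[(ii)] Almost surely, whenever two separated units are silent, no other unit is.
\item[(iii)] With positive probability, all the units of one orientation in a sufficiently small ball are silent at the same time.
\end{itemize}
\end{theorem*}

Two orientations of the same neuron are separated. Hence, for $d_v\ge2$, part (i) decides whether the vector $\bar u(x,t)$ can reach the faces of codimension two of $\R^{d_v}_+$, where the normal vector of the no-flux condition is undefined. On a one-dimensional cortex no neuron ever does. On a two-dimensional cortex some neurons do with positive probability, although almost surely none of them lies on a prescribed rectifiable curve (Corollary \ref{edges}).

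\begin{remark}[Earlier results]
For one pair of reflected Brownian motions, the problem is that of hitting the vertex of a wedge, solved by Varadhan and Williams \cite{VW}. Equivalently, it concerns the one-sided cone points of planar Brownian motion studied by Burdzy \cite{Burdzy}, Shimura \cite{Shimura}, Evans \cite{Evans} and Le Gall \cite[Chapter IV]{LeGall}. For a cone of fixed direction, these exist exactly when the angle exceeds $\pi/2$. Smaller angles are excluded in all directions at once by enlarging the cone slightly. This argument fails at the angle $\pi/2$, which is our situation. As far as we recall, right-angled cone points in exceptional directions are left open in \cite{LeGall}, and we know of no later published solution. Corollary \ref{right} shows that they do not exist.

The closest result for a random field is due to Dalang, Mueller and Zambotti \cite{DMZ}: the reflected stochastic heat equation with space-time white noise has at most four interior zeros at any time. Equation \eqref{mv} has smooth noise and no spatial diffusion, and by (iii) the number of its zeros is not bounded.
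\end{remark}

\medskip\noindent\emph{\textbf{Overview of the methods.}}

A unit is silent at time $t$ roughly when its noise is at a running minimum. We first make this precise, uniformly in space, and reduce the problem to one about a smooth family of planar Brownian motions.

The order of the capacity has a simple origin. Two units at distance $r$ correspond to a wedge whose angle falls short of $\pi$ by an amount of order $r$. As a result, the silences of two pairs at distance $r$ and time lag $h$ have a correlation kernel bounded by $Ch^{-1+cr}$, and $\int_0^1h^{-1+cr}dh=1/(cr)$. The second moment method then gives the existence of silent pairs.

The converse is the main difficulty. The usual first-entrance argument \cite{BPP} would need control of the whole past of the path at an exceptional time. Instead we count the time intervals of length $3^{-n}$ that contain a silence. By inserting a piece of path, we show that one silence makes a second one likely. For parameter sets of diameter about $1/n$, the expected counts then satisfy $\NN_{2n}\ge\NN_n+cn\NN_n^2$, up to a negligible error. We turn this inequality into a measure of finite energy, in the spirit of Lyons' theorem on percolation and capacity on trees \cite{Lyons}.

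\medskip\noindent\emph{\textbf{Structure of the work.}}

Section \ref{prelim} contains the hypotheses and the reduction to the noise. Section \ref{crit} states the intermediate results and the main theorem. All proofs are given in Section \ref{proofs}.

\section{Preliminaries and auxiliary results}\label{prelim}

\subsection{Hypotheses and notation}\label{hyp}

Let $\rho\ge0$ be a smooth radial mollifier supported in the unit ball, and let $\rho_\epsilon$ be its rescaling. For a unit $a=(x,\beta)$ define a vector of norm one in $L^2(\R^d\times\{1,\dots,d_v\})$ by
\[
e_a(w,\gamma)=1_{\{\gamma=\beta\}}\,\rho_\epsilon(w-x)/\|\rho_\epsilon\|_{L^2}.
\]
The noise $W_t(a)=W^{\epsilon,\beta}(x,t)$ is a cylindrical Brownian motion on this space, evaluated at $e_a$. Each $W(a)$ is a standard Brownian motion, and $W(a)$ and $W(a')$ have correlation $\langle e_a,e_{a'}\rangle\ge0$. Moreover $\|e_{(x,\beta)}-e_{(x',\beta)}\|$ is comparable to $|x-x'|$ when the latter is small.

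Fix $T>0$. The curve $f$ is deterministic, so we absorb it in the coefficients and write $b(x,t,u)$ and $\sigma(x,t,u)$. We assume the following for some $\alpha\in(0,1]$ and $c_0>0$, for all $x,x'\in Q$, $t,t'\le T$ and $u,u'\in\R^{d_v}_+$.
\begin{itemize}
\item[(H1)] Both $g=b$ and $g=\sigma$ are measurable and satisfy $|g(x,t,u)|\le C(1+|u|)$ and
\[|g(x,t,u)-g(x',t,u')|\le C\big((1+|u|)|x-x'|^\alpha+|u-u'|\big).\]
\item[(H2)] $\sigma^\beta\ge c_0$ for every $\beta$, and $|\sigma(x,t,u)-\sigma(x,t',u)|\le C(1+|u|)|t-t'|^\alpha$.
\item[(H3)] The initial datum is nonnegative, independent of the noise, and belongs to $C^\alpha(Q;L^p(\Omega))$ for every $p<\infty$.
\end{itemize}
Hypothesis (H1) follows from the assumptions of \cite{Clini}. Hypothesis (H2) is additional, and (H3) asks for more moments. Both (H1) and (H2) hold for the concrete grid cell model of \cite{CCS} with positive noise strength and H\"older relaxation times. The coefficients may couple the orientations.

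We work with the jointly continuous version of $\bar u$, and write $u_t(a)=\bar u^\beta(x,t)$ and $\mathcal S_t=\{a:u_t(a)=0\}$. We fix $\eta=\frac12\min\{\alpha,\frac12\}$. Inequalities between a vector and a number are meant componentwise. The constants $c,C>0$ may change from line to line.

\subsection{Setting and auxiliary results}

The first lemma translates silence into a property of the noise.

\begin{lemma}\label{transfer}
Assume (H1)--(H3).
\begin{itemize}
\item[(a)] Almost surely there is $L<\infty$ such that $W_s(a)-W_t(a)\ge-L(t-s)^{1/2+\eta}$ for all $s\le t\le T$ and all $a\in\mathcal S_t$.
\item[(b)] Let $\mathcal A$ be a family of compact sets of units, compact in the Hausdorff metric, and let $L>0$. Suppose that with positive probability there are $t\in[\frac12,1]$ and $A\in\mathcal A$ such that
\begin{equation}\label{strict}
W_s(a)-W_t(a)\ge L(t-s)^{1/2+\eta}\qquad\forall a\in A,\ \forall s\in[0,t].
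\end{equation}
Then with positive probability $A\subseteq\mathcal S_t$ for some $A\in\mathcal A$ and some $t\in(0,T]$.
\end{itemize}
\end{lemma}

Part (a) leads to the following framework.

\begin{setting}\label{set}
Let $\mathcal H$ be a separable Hilbert space of functions from $[0,1]^m$ to a Euclidean space, with $|w(z)|\le\|w\|$ and $|w(z)-w(z')|\le\|w\|\,|z-z'|$. Let $Z$ be a centred $\mathcal H$-valued Brownian motion started at $0$. Fix $L\ge0$ and put $\psi(v)=Lv^{1/2+\eta}$, an increasing subadditive function. We call $(t,z)$ a \emph{cone point} if $t>0$ and
\begin{equation}\label{cone}
Z_s(z)-Z_t(z)\ge-\psi(t-s)\qquad\forall s\in[0,t].
\end{equation}
For compact $A$, let $\TT(A)$ be the compact set of $t\in[2,3]$ such that $(t,z)$ is a cone point for some $z\in A$. A compact set $E$ is \emph{critical} if $Z(z)$ is a standard planar Brownian motion for every $z\in E$.
\end{setting}

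Since $\rho$ is smooth, $Z_t(x,y)=(W_t(x,\beta),W_t(y,\gamma))$ fits this setting, with $\mathcal H$ a Sobolev space of high order and a rescaled norm. The same holds for single units and for triples. Brownian scaling only changes $L$. Hence, to exclude cone points at all times, it suffices to show that $\TT=\emptyset$ almost surely for every $L$.

\begin{lemma}\label{osc}
In Setting \ref{set}, let $\Lambda\ge3$, $t\ge1$, $h_j=\Lambda^{-j}$ and $\xi_j(t)=h_j^{-1/2}\sup_{|s-t|\le h_j}\|Z_s-Z_t\|$. There is $C_0$, depending only on the law of $Z$, such that for every set $I$ of $n$ positive integers and all $K,\nu>0$,
\[
\p\big(\#\{j\in I:\xi_j(t)>K\}\ge\nu n\big)\le e^{(C_0-\nu K)n}.
\]
\end{lemma}

\begin{lemma}\label{wedge}
Let $(B,B')$ be a pair of standard Brownian motions with constant correlation $\cos\vartheta$, where $0\le\vartheta\le\pi/4$. Put $U_t=B_t-\min_{s\le t}B_s$, and define $U'$ likewise. There is an absolute constant $C$ such that, for all $t\ge\frac12$, $h\in(0,1]$ and $\delta>0$,
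\[
\p(U_t\le\delta,\ U'_{t+h}\le\delta)\le C\delta^2h^{-\frac12+\frac{\vartheta}{2\pi}}.
\]
\end{lemma}

We also use three known results.
\begin{itemize}
\item[(F1)] A compact set of finite one-dimensional Hausdorff measure has $\Cp=0$. A compact set of Hausdorff dimension greater than one has $\Cp>0$ \cite[Chapter 8]{Mattila}.
\item[(F2)] Let $\mathcal C\subsetneq\R^3$ be an open convex cone. Brownian motion started at a given point of $\mathcal C$ stays in $\mathcal C$ up to time $t$ with probability at most $Ct^{-p/2}$, where $p>0$ and $p(p+1)$ is the first Dirichlet eigenvalue of $\mathcal C\cap\mathbb S^2$ \cite{DeBlassie,BS}. For a quarter space, $p=2$.
\item[(F3)] (Hawkes' theorem, \cite[Theorem 9.5]{MP}.) For $0<\lambda<m$ there is a random compact set $\Gamma_\lambda$ with the following properties, for every compact $A\subseteq[0,1]^m$. If $\dim A<\lambda$, then $A\cap\Gamma_\lambda=\emptyset$ almost surely. If $\dim A>\lambda$, then the essential supremum of $\dim(A\cap\Gamma_\lambda)$ is $\dim A-\lambda$.
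\end{itemize}

\section{The capacity criterion}\label{crit}

We begin with the absence of cone points. Up to Theorem \ref{polar}, we work in Setting \ref{set} with a critical set $E$. Constants may depend on $m$, $L$, $\eta$ and the law of $Z$.

For one parameter, the probability of staying within $\delta$ of the quadrant for a unit time is of order $\delta^2$. The next lemma shows that letting the parameter vary in a ball of radius $1/\log(1/\delta)$ costs only a constant factor. It is related to Breiman's estimates for square root boundaries \cite{Breiman}.

\begin{lemma}\label{patch}
There are $r_0,C>0$ such that, for $z_0\in E$, $0<r\le r_0$ and $0<\delta\le1$,
\[
\p\big(\exists z:\ |z-z_0|\le r\ \text{ and }\ Z_s(z)\ge-\delta-\psi(s)\ \ \forall s\le1\big)\le C\delta^{2-Cr}.
\]
\end{lemma}

Our path surgery needs some room, which is available at half of the scales around every time. Put $h_j=3^{-j}$, and let $\xi_j$ be as in Lemma \ref{osc} with $\Lambda=3$. Given $K\ge1\ge\theta>0$, we say that $j$ is \emph{regular} for $(t,z)$ if
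\begin{itemize}
\item[(R1)] $\xi_j(t)\le K$;
\item[(R2)] the set of $s\in[t-h_j,t]$ with $\min_{i=1,2}|Z^i_s(z)-Z^i_t(z)|\ge\theta\sqrt{h_j}$ has measure at least $h_j/3$.
\end{itemize}

\begin{lemma}\label{regular}
One can choose $K$ and $\theta$ so that the following event $\Omega_n$ has probability at least $1-C3^{-3n}$: for every $(t,z)\in[2,3]\times E$, at least $n/2$ of the indices $n<j\le2n$ are regular.
\end{lemma}

For compact $A\subseteq E$, we measure the size of $\TT(A)$ at scale $h_j$ by
\[
\NN_j(A)=\frac1{h_j}\int_\R\p\big(\TT(A)\cap[s,s+h_j]\ne\emptyset\big)\,ds.
\]
This quantity is subadditive in $A$, and $\NN_j(A)\ge\p(\TT(A)\ne\emptyset)$. The key step is the following inequality.

\begin{proposition}\label{growth}
There are $c,C,n_0$ such that, for $n\ge n_0$ and every compact $A\subseteq E$ of diameter at most $\sqrt m/n$,
\[
\NN_n(A)\le Cn^2,\qquad \NN_{2n}(A)\ge\NN_n(A)+c\,n\,\NN_n(A)^2-3^{-n}.
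\]
\end{proposition}

Iterating it along the dyadic cubes of the parameter space gives the next result.

\begin{theorem}\label{polar}
In Setting \ref{set}, let $E$ be critical with $\Cp(E)=0$. Then almost surely there is no cone point $(t,z)$ with $z\in E$.
\end{theorem}

\begin{corollary}\label{right}
Let $B$ be a standard planar Brownian motion. Almost surely there are no times $s<t$ such that $B([s,t])$ lies in a closed right-angled wedge with vertex $B_t$, whatever its direction.
\end{corollary}

We now return to the noise $W$. Given orientations $\beta,\gamma$, we say that $E\subseteq Q^2$ \emph{consists of separated pairs} if $(x,\beta)$ and $(y,\gamma)$ are separated for all $(x,y)\in E$. The next three propositions deal with pairs, triples and balls.

\begin{proposition}\label{exist}
Let $E$ be compact, consist of separated pairs and satisfy $\Cp(E)>0$. For some $L>0$, with positive probability \eqref{strict} holds for some $t\in[\frac12,1]$ and some $A=\{(x,\beta),(y,\gamma)\}$ with $(x,y)\in E$.
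\end{proposition}

\begin{proposition}\label{triple}
Fix three orientations and put $Z(x_1,x_2,x_3)=(W(a_i))_{i=1,2,3}$, where $a_i=(x_i,\beta_i)$. For every $L$, almost surely there is no cone point at which $a_1,a_2$ are separated and $a_3\notin\{a_1,a_2\}$.
\end{proposition}

\begin{proposition}\label{ball}
There is $r=r(d,\rho,\epsilon)>0$ such that, for every unit $(x_0,\beta)$, with positive probability \eqref{strict} holds for some $t\in[\frac12,1]$, with $L=r$ and $A=\{(x,\beta):x\in Q,\ |x-x_0|\le r\}$.
\end{proposition}

Combining these results with Lemma \ref{transfer}, we obtain our main theorem.

\begin{theorem}\label{main}
Fix $\epsilon,T>0$ and assume (H1)--(H3).
\begin{itemize}
\item[(i)] Fix $\beta,\gamma$, let $E\subseteq Q^2$ be a compact set consisting of separated pairs, and put
\[
\mathcal P=\{(x,y)\in E:\ \bar u^\beta(x,t)=\bar u^\gamma(y,t)=0\text{ for some }t\in(0,T]\}.
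\]
Then $\p(\mathcal P\ne\emptyset)>0$ if and only if $\Cp(E)>0$. If $\dim E>1$, the essential supremum of the Hausdorff dimension of $\mathcal P$ is $\dim E-1$.
\item[(ii)] Almost surely, for every $t\in(0,T]$, if $\mathcal S_t$ contains two separated units then it has exactly two elements.
\item[(iii)] Let $r$ be as in Proposition \ref{ball}. For every unit $(x_0,\beta)$, with positive probability there is $t\in(0,T]$ such that $\bar u^\beta(x,t)=0$ for all $x\in Q$ with $|x-x_0|\le r$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{edges}
Assume (H1)--(H3) and $d_v\ge2$. Call $x\in Q$ exceptional if two components of $\bar u(x,t)$ vanish at the same time $t\in(0,T]$. A compact set $A\subseteq Q$ contains an exceptional point with positive probability if and only if $\Cp(A)>0$.

In particular, for $d=1$ there is almost surely no exceptional point. For $d\ge2$ the dimension of the set of exceptional points has essential supremum $d-1$, and a given rectifiable curve almost surely avoids this set. For every $d$, almost surely three components of $\bar u(x,t)$ never vanish together for $x\in Q$ and $t\in(0,T]$.
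\end{corollary}

\section{Proof of the results}\label{proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{transfer}}]
We treat a slightly more general equation. Given $J\ge0$ and $0<h\le T/2$, add to \eqref{mv} the drift $-(J/h)\sigma^\beta1_{[0,h]}$, and keep the notation $u$ for the solution. This amounts to subtracting $J\min\{t/h,1\}$ from every $W_t(a)$. It is a Cameron--Martin shift, since the functions $e_a$ have the same positive integral and are supported in a common bounded set. By Girsanov's theorem and pathwise uniqueness, the law of the solution is equivalent to the original one.

Let $\Sigma_t(a)$ be the diffusion coefficient along the solution. Let $Y_t(a)$ be the sum of the two integrals in \eqref{mv}, without the added drift. The Skorokhod map is Lipschitz in the uniform norm, and the factor $(J/h)1_{[0,h]}$ has integral $J$. Hence the Burkholder--Davis--Gundy and Gr\"onwall inequalities give the following bounds in every $L^p(\Omega)$, uniformly in $h$:
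\begin{itemize}
\item $u$, $Y$ and $\Sigma$ are bounded and $\alpha$-H\"older in $x$;
\item $Y$ is $\frac12$-H\"older in $t\in[0,T]$;
\item $u$ is $\frac12$-H\"older and $\Sigma$ is $2\eta$-H\"older in $t\in[h,T]$, and in $t\in[0,T]$ if $J=0$.
\end{itemize}
Kolmogorov's theorem provides continuous versions, for which the Skorokhod formula holds at all units simultaneously.

We claim that there is a random variable $\Xi$, with expectation bounded uniformly in $h$, such that for all units $a$,
\begin{align}
|Y_t(a)-Y_s(a)|&\le\Xi\,(t-s)^{2/5},&&0\le s\le t\le T,\label{hold}\\
|Y_t(a)-Y_s(a)-\Sigma_s(a)(W_t(a)-W_s(a))|&\le\Xi\,(t-s)^{1/2+\eta},&&h\le s\le t\le T.\label{expand}
\end{align}
If $J=0$, the second bound holds for all $0\le s\le t\le T$.

Indeed, for fixed $(a,s,t)$ the left sides have $L^p$ norm at most $C_p(t-s)^\chi$, where $\chi=\frac12$ and $\chi=\frac12+2\eta$ respectively. They are also H\"older functions of $(x,s,t)$, and their H\"older norms have bounded expectation. On $\{t-s\le2^{-j}\}$, use a net of at most $C2^{Cj}$ points, fine enough that the expected approximation error is at most $C2^{-j\chi}$. The supremum over this set then has expectation at most $C_p2^{Cj/p-j\chi}$. Taking $p$ large and summing over $j$ proves the claim.

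(a) Take $J=0$. If $u_t(a)=0$, then $Y_t(a)-Y_s(a)\le u_t(a)-u_s(a)\le0$ for all $s\le t$. By \eqref{expand} and $\Sigma\ge c_0$, we may take $L=\Xi/c_0$.

(b) Let $\pi_0>0$ be the probability of the event in the hypothesis. Choose $J>0$ with $\p(\sup_au_0(a)>c_0J/2)<\pi_0/3$. Then choose $\Xi_0$ with $\p(\Xi>\Xi_0)<\pi_0/3$ for all $h$. By scaling, with probability at least $\pi_0/3$ we have $\sup u_0\le c_0J/2$ and $\Xi\le\Xi_0$, and there are $t\in[3h/2,2h]$ and $A\in\mathcal A$ with
\[
W_s(a)-W_t(a)\ge Lh^{-\eta}(t-s)^{1/2+\eta}\qquad\forall a\in A,\ \forall s\in[h,t].
\]
On this event, for small $h$, the Skorokhod formula and \eqref{hold} give
\[
u_h(a)\le\max\Big\{u_0(a)+\Xi_0h^{2/5}-c_0J,\ \sup_{v\ge0}\big(\Xi_0v^{2/5}-c_0Jv/h\big)\Big\}\le Ch^{2/3}.
\]
For $a\in A$ and $s\in[h,t]$, \eqref{expand} gives $Y_t(a)-Y_s(a)\le-(c_0Lh^{-\eta}-\Xi_0)(t-s)^{1/2+\eta}$. For small $h$ this is nonpositive, and it is at most $-c\sqrt h$ when $s=h$. Consequently
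\[
u_t(a)=\max\Big\{u_h(a)+Y_t(a)-Y_h(a),\ \sup_{h\le s\le t}\big(Y_t(a)-Y_s(a)\big)\Big\}=0\qquad\forall a\in A.
\]
The equivalence of the laws gives the result for the original equation.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{osc}}]
Let $\sqrt{h_i}\,\zeta_i$ be the sum of the oscillations of $Z$ on the two intervals $\{h_{i+1}\le|s-t|\le h_i\}$. The $\zeta_i$ are i.i.d. By Fernique's theorem, $\E e^{3\zeta_i}\le e^{C_0}$ uniformly in $\Lambda$. Since $\xi_j\le\sum_{i\ge j}3^{-(i-j)/2}\zeta_i$, we have $\sum_{j\in I}\xi_j\le\sum_ic_i\zeta_i$ with $0\le c_i\le3$ and $\sum_ic_i\le3n$. Jensen's inequality gives $\E\exp\sum_{j\in I}\xi_j\le e^{C_0n}$, and Markov's inequality concludes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{wedge}}]
Put $\omega=\pi-\vartheta$ and $p=\pi/\omega\in[1,\frac43]$. We first show that
\begin{equation}\label{same}
\p(U_t\le\delta,\ U_t'\le\delta')\le C\delta\,(\delta')^{p-1}\qquad\text{for }\delta'\ge\delta.
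\end{equation}
This is clear if $\vartheta=0$. Otherwise, by time reversal, the event requires a planar Brownian motion to stay in a wedge of angle $\omega$ up to time $t$. The polar coordinates $(\varrho,\phi)$ of its starting point satisfy $\varrho\sin\phi=\delta$ and $\varrho\le C\delta'/\vartheta$. Since $(C/\vartheta)^{p-1}$ is bounded, it suffices to bound the probability by $C\delta\varrho^{p-1}$. For $\varrho>\frac12$ this follows from $\p(U_t\le\delta)\le C\delta$.

For $\varrho\le\frac12$, let $\tau$ and $\tau_1$ be the exit times from the wedge and from the unit disc centred at its vertex. The map $w\mapsto w^p$ sends their intersection to a half disc, so
\[
\p(\tau_1<\tau)\le C\varrho^p\sin(p\phi)\le Cp\,\delta\varrho^{p-1}.
\]
The function $\frac12\varrho^2(1-\cos(2\phi-\omega)/\cos\omega)$ has Laplacian $2$ and vanishes on the sides of the wedge. Inside the wedge it lies between $0$ and $C\varrho^2$. Thus $\E[\tau\wedge\tau_1]\le C\p(\tau_1<\tau)$. Since $\p(\tau\ge\frac12)\le\p(\tau_1<\tau)+2\E[\tau\wedge\tau_1]$, we obtain \eqref{same}.

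Now let $\Delta=B'_{t+h}-B'_t$ and $F=\{B'_{t+h}-\min_{[t,t+h]}B'\le\delta\}$. Both are independent of the past at time $t$. If $U'_{t+h}\le\delta$, then $F$ occurs and $U'_t\le\delta+|\Delta|$. We have $\p(F)\le\delta/\sqrt h$. Time reversal and optional stopping give $\E[\delta-\Delta;F]=\delta$, whence $\E[\delta+|\Delta|;F]\le3\delta$. By \eqref{same} and H\"older's inequality, the probability in the statement is at most
\[
C\delta\,\E[(\delta+|\Delta|)^{p-1};F]\le C\delta\,(3\delta)^{p-1}(\delta/\sqrt h)^{2-p}\le C\delta^2h^{-\frac12+\frac{p-1}2}.
\]
Finally, $p-1\ge\vartheta/\pi$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{patch}}]
Put
\begin{equation}\label{norm}
X_s=(\|Z_s\|^2+s+\delta^2)^{1/2}.
\end{equation}
By It\^o's formula, the drift of $X$ is bounded in absolute value by $C(s+\delta^2)^{-1/2}$, and $d\langle X\rangle_s\le C\,ds$. On the event of the lemma, the processes
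\[
V^i_s=Z^i_s(z_0)+\delta+\psi(s)+rX_s,\qquad i=1,2,
\]
are positive on $[0,1]$. Their common drift $\mathsf m_s$ and their covariation densities $\mathsf a_{ij}$ satisfy
\[
|\mathsf m_s|\le Cr(s+\delta^2)^{-1/2}+Cs^{\eta-1/2},\qquad|\mathsf a_{ij}-1_{\{i=j\}}|\le Cr.
\]
We take $r_0$ so small that $\mathsf a_{ii}\ge\frac12$.

For $v>0$ and $s<1$, let $g(s,v)=\operatorname{erf}(v/\sqrt{1-s})$. This function is concave in $v$ and solves $\partial_sg+\frac14\partial_v^2g=0$. Therefore $\partial_sg+\frac12\mathsf a_{ii}\partial_v^2g\le0$. Write $g_i=g(s,V^i_s)$ and $\lambda_i=(\partial_vg/g)(s,V_s^i)\ge0$. Distinguishing the cases $V^i_s\ge\sqrt{1-s}$ and $V^i_s<\sqrt{1-s}$, we find $1/g_i\le C(1+\lambda_i)$. Hence
\begin{equation}\label{logg}
\log(1/g_i)\le\log(1/\sqrt s)+\sqrt s/g_i\le C\log(e/s)+C\sqrt s\,\lambda_i.
\end{equation}

Let $\kappa_s=C_1r+s^\eta/4$, where $C_1$ is chosen below and $r_0$ is then reduced so that $\kappa\le\frac12$. Consider $G_s=(g_1g_2)^{1-\kappa_s}$. As long as $V^1,V^2>0$, the drift of $G$ divided by $G$ is at most
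\[
\sum_{i=1}^2\Big(\dot\kappa_s\log\frac1{g_i}+|\mathsf m_s|\lambda_i-\frac{\kappa_s}8\lambda_i^2\Big)+Cr\lambda_1\lambda_2.
\]
We insert \eqref{logg} and use
\[
Cs^{\eta-1/2}\lambda_i\le\tfrac1{32}s^\eta\lambda_i^2+C's^{\eta-1},\qquad r(s+\delta^2)^{-1/2}\lambda_i\le r\lambda_i^2+\frac r{s+\delta^2}.
\]
For $C_1$ large, the negative term absorbs all terms quadratic in the $\lambda_i$. What remains is at most
\[
k(s)=\frac{Cr}{s+\delta^2}+Cs^{\eta-1}\log(e/s),\qquad\text{with}\quad\int_0^1k(s)\,ds\le C+Cr\log(1/\delta).
\]
Thus $G_s\exp(-\int_0^sk)$, stopped when $V$ leaves the open quadrant, is a bounded supermartingale. We have $G_0\le C\delta^{2-2C_1r}$. On the event of the lemma, $G_s\to1$ as $s\uparrow1$. The result follows from Fatou's lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{regular}}]
First fix $(t,z)$, and consider (R1) and (R2) with the constants $K/2$ and $2\theta$. By Lemma \ref{osc}, (R1) fails for at least $n/4$ indices with probability at most $e^{(C_0-K/8)n}$.

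If (R2) fails at $j$, then the set
\[
\Big\{s\in[t-h_j,t-h_{j+1}]:\ \min_i|Z^i_s(z)-Z^i_t(z)|<2\theta\sqrt{h_j}\Big\}
\]
has measure greater than $h_j/3$. Conditionally on the increments of $Z$ in $[t-h_{j+1},t]$, the expected measure of this set is at most $C\theta h_j$. By Markov's inequality and successive conditioning, (R2) fails for at least $n/4$ indices with probability at most $2^n(C\theta)^{n/4}$.

Take a net of $[2,3]\times E$ of mesh $3^{-6n}$, with at most $C3^{6n(m+1)}$ points. For $K$ large and $\theta$ small, a union bound shows that, with probability at least $1-C3^{-3n}$, every point of the net has at least $n/2$ regular indices for the stronger constants.

The $\frac13$-H\"older norm of $Z$ on $[0,4]$ exceeds $3^{n/2}$ with probability at most $C3^{-3n}$. Outside this event, moving $(t,z)$ to the nearest point of the net changes $\|Z_{t+v}-Z_t\|$ and $Z_{t+v}(z)-Z_t(z)$ by at most $C3^{-3n/2}$, uniformly in $|v|\le1$. This is $o(\sqrt{h_{2n}})$, which proves the lemma.
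\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{growth}}]
We may assume that $A\ne\emptyset$. Write $H^h_s=\{\TT(A)\cap[s,s+h]\ne\emptyset\}$.

\emph{Step 1: first moment bounds.} For $s\ge1$ define
\[
F_s(\delta)=\{\exists z\in A:\ Z_{s-v}(z)-Z_s(z)\ge-\delta-\psi(v)\ \ \forall v\le1\}.
\]
This event depends only on the path up to time $s$. Time reversal and Lemma \ref{patch} with $r=\sqrt m/n$ give
\begin{equation}\label{near}
\p(F_s(\delta))\le C\delta^2\qquad\text{for }3^{-n}\le\delta\le1.
\end{equation}
Suppose that $H_s^h$ occurs, with $h\le1$, and that $\sup_{v\le h}\|Z_{s+v}-Z_s\|\le\lambda\sqrt h$. Then $F_s((\lambda+L)\sqrt h)$ occurs, by subadditivity of $\psi$. Taking $\lambda=n$ and using the Gaussian tail of the supremum, we obtain
\begin{equation}\label{apriori}
\p(H_s^{h_n})\le Cn^2h_n.
\end{equation}
This proves $\NN_n(A)\le Cn^2$.

\emph{Step 2: from one cone point to two.} Fix $n<j\le2n$, $h=h_j$ and $s\in[2,3-3h]$. Let $\omega_0$ be the path of $Z$ on $[0,s]$. Let $\omega_1,\omega_2,\omega_3$ be its increment paths on the next three intervals of length $h$. These four paths are independent.

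Let $G_s^j$ be the event that $\sup_{v\le h}\|Z_{s+v}-Z_s\|\le2K\sqrt h$ and that there is a cone point $(t,z)\in[s,s+h]\times A$ with
\[
Z_s(z)-Z_t(z)\ge\theta\sqrt h.
\]
It is determined by $(\omega_0,\omega_1)$. Let $\tilde Z$ be the concatenation of $\omega_0$ and $\omega_3$, and let $\tilde G^j_s$ be the same event for $\tilde Z$. Finally, let $D_s$ be the event, determined by $\omega_2$, that for all $z\in A$
\[
Z_{s+h}(z)-Z_{s+2h}(z)\ge4K\sqrt h,\qquad Z_v(z)-Z_{s+2h}(z)\ge-\theta\sqrt h\quad\forall v\in[s+h,s+2h].
\]
At one point $z_0\in A$, these inequalities with $5K$ and $\theta/2$ in place of $4K$ and $\theta$ have a positive probability that depends on neither $h$ nor $z_0$. Since $|z-z_0|\le\sqrt m/n$ on $A$, it follows that $\p(D_s)\ge c$ for large $n$.

We claim that
\begin{equation}\label{surgery}
G_s^j\cap D_s\cap\tilde G_s^j\subseteq H_s^h\cap H_{s+2h}^h.
\end{equation}
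Clearly $G_s^j\subseteq H_s^h$. Let $(t,z)$ be a cone point of $\tilde Z$ provided by $\tilde G_s^j$, and put $t'=t+2h$. Then $Z_{s+2h}(z)-Z_{t'}(z)\ge\theta\sqrt h$. We check \eqref{cone} for $(t',z)$, omitting $z$ from the notation.
\begin{itemize}
\item For $v\in[s+2h,t']$, we have $Z_v-Z_{t'}=\tilde Z_{v-2h}-\tilde Z_t\ge-\psi(t'-v)$.
\item For $v\in[s+h,s+2h]$, we have $Z_v-Z_{t'}\ge-\theta\sqrt h+\theta\sqrt h=0$.
\item For $v\in[s,s+h]$, we have $Z_v-Z_{s+2h}\ge-4K\sqrt h+4K\sqrt h=0$, and so $Z_v-Z_{t'}\ge0$.
\item For $v\le s$, we have $Z_v-Z_{t'}=(\tilde Z_v-\tilde Z_t)+(Z_s-Z_{s+2h})\ge-\psi(t-v)\ge-\psi(t'-v)$.
\end{itemize}
This proves \eqref{surgery}.

Given $\omega_0$, the events $G_s^j$ and $\tilde G_s^j$ are independent and have the same probability. By Step 1, this probability vanishes outside $F_s((2K+L)\sqrt h)$. The Cauchy--Schwarz inequality and \eqref{near} yield
\begin{equation}\label{two}
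\p(H_s^h\cap H_{s+2h}^h)\ge c\,\E\big[\p(G_s^j\mid\omega_0)^2\big]\ge\frac ch\,\p(G_s^j)^2.
\end{equation}
For every real $s$ we have
\[
1_{H^h_s}+1_{H^h_{s+h}}+1_{H^h_{s+2h}}\ge1_{H_s^{3h}}+1_{H^h_s\cap H^h_{s+2h}}.
\]
Take expectations, integrate in $s$ and divide by $3h$. By \eqref{two} and Cauchy--Schwarz,
\begin{equation}\label{incr}
\NN_j(A)-\NN_{j-1}(A)\ge c\,\mathcal G_j^2,\qquad\text{where}\quad\mathcal G_j=\frac1{h_j}\int_2^{3-3h_j}\p(G_s^j)\,ds.
\end{equation}

\emph{Step 3: summing over the scales.} Let $t_1,\dots,t_q$ be a largest family of points of $\TT(A)\cap[2+h_n,3-h_n]$ at mutual distances at least $h_n$. Choose corresponding cone points $(t_l,z_l)$ with $z_l\in A$. For each $j>n$, the intervals $[t_l-h_j,t_l]$ are disjoint and contained in $[2,3-3h_j]$.

For large $n$ we have $\psi(h_j)<\theta\sqrt{h_j}$. At a cone point, the increments in (R2) are therefore positive. So if $j$ is regular for $(t_l,z_l)$, then $G_s^j$ occurs for all $s$ in a subset of $[t_l-h_j,t_l]$ of measure at least $h_j/3$. It follows that
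\[
\sum_{n<j\le2n}\mathcal G_j\ge\frac n6\,\E[q1_{\Omega_n}].
\]
On the other hand, maximality gives
\[
h_n^{-1}\big|\{s:H_s^{h_n}\text{ occurs}\}\big|\le3q+2\cdot1_{H_2^{h_n}}+2\cdot1_{H^{h_n}_{3-h_n}}.
\]
Since $q\le3^n$, Lemma \ref{regular} and \eqref{apriori} imply $\NN_n(A)\le3\E[q1_{\Omega_n}]+Cn^23^{-n}$. Summing \eqref{incr}, we conclude that
\[
\NN_{2n}(A)-\NN_n(A)\ge\frac cn\Big(\sum_{n<j\le 2n}\mathcal G_j\Big)^2\ge cn\big(\NN_n(A)-Cn^23^{-n}\big)_+^2.
\]
The inequality $(x-y)_+^2\ge x^2/2-y^2$, valid for $x,y\ge0$, gives the statement for large $n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{polar}}]
We assume that $\p(\TT(E)\ne\emptyset)>0$ and construct a measure of finite energy on $E$. Let $\mathcal D_k$ be the family of closed dyadic subcubes of $[0,1]^m$ of side $2^{-k}$. Put
\[
\delta_k=\sum_{l\ge k}2^{m(l-k)}3^{-2^l},\qquad v(D)=\big(\NN_{2^k}(D\cap E)-\delta_k\big)_+\quad\text{for }D\in\mathcal D_k.
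\]
Let $S(D)$ be the sum of $v$ over the $2^m$ children of $D$. We have $\delta_k=3^{-2^k}+2^m\delta_{k+1}$. Hence subadditivity and Proposition \ref{growth} with $n=2^k$ give, for all large $k$ and a constant $c$ that we now fix,
\begin{equation}\label{rec}
S(D)\ge v(D)+c2^kv(D)^2.
\end{equation}

Put $y(D)=c2^{k+1-m}v(D)$. By \eqref{rec}, some child $D'$ satisfies $y(D')\ge y(D)^2$. If $y(D)>1$, then $y$ grows doubly exponentially along a chain of descendants. This contradicts the bound $y\le C8^k$ given by Proposition \ref{growth}. Hence, for all large $k$,
\begin{equation}\label{bounded}
c2^kv(D)\le2^{m-1}.
\end{equation}

We have $\sum_{D\in\mathcal D_k}v(D)\ge\p(\TT(E)\ne\emptyset)-2^{mk}\delta_k$, and $2^{mk}\delta_k\to0$. We can therefore choose $k_0$ large and $D_0\in\mathcal D_{k_0}$ with $v(D_0)>0$. Assign masses to the descendants of $D_0$ by
\[
w(D_0)=1,\qquad w(D')=w(D)\,v(D')/S(D)\quad\text{for every child $D'$ of $D$},
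\]
discarding the cubes of mass zero. By \eqref{rec} and \eqref{bounded}, for $D\in\mathcal D_k$,
\[
\sum_{D'}\frac{w(D')^2}{v(D')}=\frac{w(D)^2}{S(D)}\le\frac{w(D)^2}{v(D)}-\frac{c2^k}{1+2^{m-1}}\,w(D)^2.
\]
Summing over $D$ and telescoping in $k$ yields
\[
\sum_{k\ge k_0}2^k\sum_{D\in\mathcal D_k}w(D)^2\le C/v(D_0)<\infty.
\]

The masses define a probability measure on nested sequences of cubes, all of which meet $E$. Let $\mu$ be the law of their intersection point, which belongs to $E$. Every cube of $\mathcal D_k$ is within distance $2^{-k}$ of at most $5^m$ cubes of $\mathcal D_k$. Thus
\[
(\mu\otimes\mu)\big(|z-z'|\le2^{-k}\big)\le5^m\sum_{D\in\mathcal D_k}w(D)^2.
\]
Hence $\iint|z-z'|^{-1}d\mu\,d\mu<\infty$, contradicting $\Cp(E)=0$. Since $L$ was arbitrary, scaling extends the conclusion from $[2,3]$ to all positive times.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{right}}]
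For rational $s\ge0$ and $z\in[0,1]$, let $Z_v(z)$ be the rotation of $B_{s+v}-B_s$ by the angle $2\pi z$. This family fits Setting \ref{set} with a two-dimensional $\mathcal H$. The set $E=[0,1]$ is critical, and $\Cp(E)=0$ by (F1). Apply Theorem \ref{polar} with $L=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{exist}}]
Let $\mu$ be a probability measure of finite energy on $E$. After restricting and normalising it, we may suppose that it is carried by $A_1\times A_2$, where $A_1,A_2$ are so small that:
\begin{itemize}
\item the fields $W(\cdot,\beta)|_{A_1}$ and $W(\cdot,\gamma)|_{A_2}$ are independent;
\item within each $A_i$, the noises at $x$ and $x'$ have correlation $\cos\vartheta$ with $c|x-x'|\le\vartheta\le\pi/4$.
\end{itemize}

Let $R^\delta$ be a three-dimensional Bessel process started at $\delta\in[0,1]$. Using the same driving noise, we have $R^0\le R^\delta\le R^0+1$. By the Dvoretzky--Erd\H os test \cite[Theorem 3.22]{MP} and time inversion, $\inf_{0<v\le1}R^0_v/v^{1/2+\eta}>0$ almost surely. Choose $L>0$ such that, with positive probability, $R_v^0\ge\psi(v)=Lv^{1/2+\eta}$ on $[0,1]$. The Bessel process is the Doob transform of Brownian motion killed at zero, so for a standard Brownian motion $B$,
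\begin{equation}\label{lower}
\p\big(\delta+B\ge\psi\text{ on }[0,1]\big)=\delta\,\E\big[1/R_1^\delta;\ R^\delta\ge\psi\text{ on }[0,1]\big]\ge c\delta.
\end{equation}

Write $Z(z)=(W(x,\beta),W(y,\gamma))$ for $z=(x,y)$. Let $\mathcal K_\delta$ be the compact set of $(t,z)\in[\frac12,1]\times E$ such that $Z_s(z)-Z_t(z)\ge\psi(t-s)-\delta$ for all $s\le t$. Put $I_\delta=\delta^{-2}(dt\otimes\mu)(\mathcal K_\delta)$. By \eqref{lower} and independence, $\E I_\delta\ge c$. Applying Lemma \ref{wedge} to each of the two independent fields gives
\[
\E I_\delta^2\le C\iint\int_0^1h^{-1+c|z-z'|}\,dh\,\mu(dz)\mu(dz')\le C\iint\frac{\mu(dz)\mu(dz')}{|z-z'|}.
\]
Thus $\p(\mathcal K_\delta\ne\emptyset)\ge(\E I_\delta)^2/\E I_\delta^2$ is bounded below uniformly in $\delta$. The compact sets $\mathcal K_\delta$ decrease as $\delta\downarrow0$, so their intersection is nonempty with positive probability.
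\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{triple}}]
By a countable covering, it suffices to exclude cone points with parameter in a neighbourhood of a fixed triple $z_0$ as in the statement. Write $e_i=e_{a_i}$, so that $e_1\perp e_2$.

The vector $e_3$ is not of the form $\lambda_1e_1+\lambda_2e_2$. Indeed, comparing norms and integrals would give $\lambda_1^2+\lambda_2^2=\lambda_1+\lambda_2=1$, and hence $a_3\in\{a_1,a_2\}$. In the three-dimensional span of the $e_i$, the cone $\{w:\langle w,e_i\rangle>0,\ i=1,2,3\}$ is therefore contained in a quarter space and misses an open part of it. It contains $e_1+e_2+e_3$. Strict domain monotonicity of the first eigenvalue, (F2) and scaling give $p>2$ such that
\begin{equation}\label{super}
\p\big(Z_v(z_0)\ge-\delta\ \ \forall v\le1\big)\le C\delta^p.
\end{equation}

Choose $\nu>0$ with $(1-3\nu)p>2$. Let $\Lambda$ be a large integer. In this proof, put $K=(\log\Lambda)^2$ and $h_j=\Lambda^{-j}$. Fix $s\in[2,3]$, and suppose that $(t,z)$ is a cone point with $t\in[s,s+h_n]$ and $|z-z_0|\le\Lambda^{-1/2}$. If $1\le j<n$ and $\xi_j(s),\xi_{j+1}(s)\le K$, then for $v\in[s-h_j,s-h_{j+1}]$,
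\[
Z_v(z_0)-Z_{s-h_{j+1}}(z_0)\ge-\psi(2h_j)-2K\sqrt{h_{j+1}}-2K\Lambda^{-1/2}\sqrt{h_j}.
\]
For $j\ge j_0(\Lambda,L)$, the right side is at least $-5K\sqrt{h_{j+1}}$.

Let $F_j$ be the event that the left side is at least $-5K\sqrt{h_{j+1}}$ for all these $v$. The $F_j$ are independent, and $\p(F_j)\le C(K/\sqrt\Lambda)^p$ by \eqref{super}. If fewer than $\nu n$ indices $j\le n$ have $\xi_j(s)>K$, then for large $n$ at least $(1-3\nu)n$ of the $F_j$ occur. By Lemma \ref{osc}, such a cone point exists with probability at most
\[
e^{(C_0-\nu K)n}+2^n\big(CK^p\Lambda^{-p/2}\big)^{(1-3\nu)n}.
\]
For $\Lambda$ large this is $o(\Lambda^{-n})$. We sum over $\Lambda^n$ intervals covering $[2,3]$ and let $n\to\infty$. Scaling covers the remaining times.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{ball}}]
Take $Z=W(\cdot,\beta)$, and define
\[
q(\delta)=\p\big(Z_s(x)\ge r\sqrt s-\delta\ \text{ for all }s\le1\text{ and }|x-x_0|\le r\big).
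\]
For $\delta\le1$ let $V_s=Z_s(x_0)+\delta-2rX_s$, with $X$ as in \eqref{norm}. The event defining $q(\delta)$ occurs if $V>0$ on $[0,1]$.

For small $r$ we have $V_0\ge\delta/2$. Moreover, while $V>0$, the drift of $V_s^{5/4}(s+\delta^2)^{1/100}$ divided by its value is at least
\[
\frac5{64V_s^2}-\frac{Cr}{V_s\sqrt{s+\delta^2}}+\frac1{100(s+\delta^2)}\ge0.
\]
Stopping at the first zero of $V$ gives $\E[V_1^{5/4};\,V>0\text{ on }[0,1]]\ge c\delta^{5/4+1/50}$. All moments of $V_1$ are bounded uniformly in $\delta$, so H\"older's inequality yields $q(\delta)\ge c\delta^{4/3}$.

Thus $q(\delta)\delta^{-3/2}\to\infty$ as $\delta\downarrow0$, while this function is bounded on each $[\delta_0,\infty)$. Along some sequence $\delta\downarrow0$, we therefore have
\[
q(\delta')\le2q(\delta)(\delta'/\delta)^{3/2}\qquad\forall\delta'\ge\delta.
\]
For such $\delta$ and $t\in[\frac12,1]$, let $F_t$ be the event that $Z_s(x)-Z_t(x)\ge r\sqrt{t-s}-\delta$ for all $s\le t$ and $|x-x_0|\le r$. Scaling and independence of increments give
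\[
\p(F_t)=q(\delta/\sqrt t)\ge q(\delta),\qquad\p(F_t\cap F_{t+h})\le q(\delta/\sqrt t)\,q(\delta/\sqrt h)\le Cq(\delta)^2h^{-3/4}.
\]
The second moment and compactness argument of Proposition \ref{exist} now applies. With positive probability, it produces a time $t$ at which the inequalities hold with $\delta=0$. Since $\sqrt{t-s}\ge(t-s)^{1/2+\eta}$, this proves \eqref{strict}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
The set $E$ is critical for $Z(x,y)=(W(x,\beta),W(y,\gamma))$. If $\Cp(E)=0$, then Lemma \ref{transfer}(a) and Theorem \ref{polar}, applied for all integers $L$, give $\mathcal P=\emptyset$ almost surely. If $\Cp(E)>0$, then Proposition \ref{exist} and Lemma \ref{transfer}(b) give $\p(\mathcal P\ne\emptyset)>0$. In the same way, (ii) follows from Proposition \ref{triple} and Lemma \ref{transfer}(a), and (iii) from Proposition \ref{ball} and Lemma \ref{transfer}(b).

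For the dimension we use the standard codimension argument (see \cite{Peres}). The set $\mathcal P$ is $\sigma$-compact. Take $\Gamma_\lambda$ as in (F3), independent of $\bar u$.

If $0<\lambda<\dim E-1$, then $\dim(E\cap\Gamma_\lambda)>1$ with positive probability. By (F1) and the criterion just proved, $\mathcal P$ meets $\Gamma_\lambda$ with positive probability. By (F3), $\p(\dim\mathcal P\ge\lambda)>0$.

If $\dim E-1<\lambda<\dim E$, then $\dim(E\cap\Gamma_\lambda)<1$ almost surely. Hence $\mathcal P\cap\Gamma_\lambda=\emptyset$ almost surely. By (F3), $\dim\mathcal P\le\lambda$ almost surely.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{edges}}]
Apply Theorem \ref{main}(i) to $E=\{(x,x):x\in A\}$ and to each pair $\beta\ne\gamma$. The set $E$ is a scaled isometric copy of $A$, so the criterion follows. The statements about $d=1$, $d\ge2$ and curves follow from (F1) and the dimension formula. The last statement is a case of Theorem \ref{main}(ii).
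\end{proof}

\end{document}
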